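# A Linear Regret Lower Bound for Biased Graph Neural Network Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit samplers scale graph neural networks (GNNs) by letting each node learn which neighbors to aggregate. For the biased sampler Thanos, Zhang et al. give a dynamic regret bound of $\tilde O(T^{2/3})$ that does not depend on the number of nodes. Their analysis concerns full-neighborhood embeddings, whereas the algorithm computes sampled embeddings, which depend on the policies of other nodes. We show that no local sampler with private randomness can extend the guarantee to these embeddings. Every such sampler has regret $\Omega(T)$ on some bounded-degree tree, even when the network has width three, its weights never move, and nodes may exchange arbitrary messages. A public random coin restores the $\tilde O(T^{2/3})$ rate. For regret conditioned on the past, the linear lower bound survives a public coin, and polynomial convergence rates are PPAD-hard even for centralized samplers.

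## 1 Introduction

A GNN computes the representation of a node by repeatedly aggregating those of its neighbors. The number of nodes involved can grow exponentially with depth, so training on large graphs usually keeps only a few neighbors per node [1].

Liu et al. [2] learn which neighbors to keep by placing a bandit algorithm at every node. Zhang, Wipf, Gan and Song [3] combine this idea with a biased estimator and a reward for neighbors close to the neighborhood mean. They bound the movement of the rewards under stochastic gradient descent (SGD) and derive dynamic regret of order $(T\sqrt{\ln T})^{2/3}$ for their sampler, Thanos.

However, SGD is only one source of movement. The embedding that a neighbor reports is computed from that neighbor's own sample, so each node's rewards change whenever its neighbors learn. This effect is absent from the analysis of [3].

In this paper, we determine whether a better algorithm could absorb it. Section 3.1 shows that the reward of [3] can encode games between nodes. Section 3.2 constructs a game from recursive majority, and Section 3.3 shows that local communication cannot bring this game near equilibrium.

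Section 4 presents the main result: without shared randomness, **no local sampler has a sublinear regret bound independent of the graph size**. This holds unconditionally, for the reward and the regret defined in [3]. We then give a computational lower bound and an algorithm that recovers the rate of [3] using a public coin. All proofs are in the appendices.

## 2 Background

### 2.1 Graph Neural Networks and Biased Sampling

Consider an undirected graph with $n$ nodes, features $x_i\in\mathbb R^d$ and symmetric edge weights $a_{vi}>0$. Node $v$ has neighbor set $\mathcal N_v$, degree $D_v$ and sample size $k_v=\min(k,D_v)$.

At step $t$, each node has a *policy* $p_{v,t}$, a distribution on $k_v$-subsets of $\mathcal N_v$. Let $\mathcal H_t$ be the history, including the current policies and network weights $W_t$. Given $\mathcal H_t$, the sets $S^{(l)}_{v,t}\sim p_{v,t}$ are drawn independently across nodes and layers. Starting from $h^{(0)}_{i,t}=x_i$, the biased forward pass is

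$$h^{(l+1)}_{v,t}=\sigma\Big(\frac{D_v}{k_v}\sum_{i\in S^{(l)}_{v,t}}a_{vi}\,h^{(l)}_{i,t}W^{(l)}_t\Big).\tag{1}$$

As in the detailed algorithm of [3], one policy serves all layers and rewards come from first-layer embeddings. For a fixed node $v$, put $z_{i,t}=a_{vi}h^{(1)}_{i,t}$ and $\bar z_t=D_v^{-1}\sum_{i\in\mathcal N_v}z_{i,t}$. The reward of neighbor $i$ is

$$r_{i,t}=2\langle z_{i,t},\bar z_t\rangle-\|z_{i,t}\|^2=\|\bar z_t\|^2-\|z_{i,t}-\bar z_t\|^2.\tag{2}$$

We keep the assumptions of [3]. The activation is $C_\sigma$-Lipschitz with $\sigma(0)=0$. Weight matrices and gradients have spectral norm at most $C_\theta$ and $C_g$, and the step size is $1/t$. We write $\bar D$ and $\bar A$ for bounds on degrees and edge weights.

### 2.2 Regret and Local Samplers

For a $k_v$-set $A\subseteq\mathcal N_v$, let $\ell_t(A)=\sum_{i\in A}r_{i,t}-\sum_{i\in S^{(1)}_{v,t}}r_{i,t}$. Define

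$$\mathcal R_v(T)=\sum_{t=1}^T\max_A\mathbb E[\ell_t(A)],\qquad \mathcal R^+_v(T)=\sum_{t=1}^T\mathbb E\max_A\mathbb E[\ell_t(A)\mid\mathcal H_t].$$

The first is the regret of [3]. The second, the *conditional regret*, lets the oracle see the past, and $\mathcal R_v^+\ge\mathcal R_v$.

Give every node an independent random seed. A sampler is **$\rho$-local**, for $\rho\ge1$, if the sets drawn by $v$ at each step $t\le T$ are a measurable function of $W_1,\dots,W_t$ and of the radius-$\rho$ ball around $v$, with its edge weights, features and seeds. The function must be the same at all nodes and respect isomorphisms. Identifiers and neighbor orderings can be treated as part of the seeds, since an adversary may choose them at random. A sampler with a **public coin** may also read a random string shared by all nodes.

Thanos is $O(T)$-local when nodes join minibatches independently, whatever its tuning. So is any algorithm that exchanges arbitrarily long messages along edges a bounded number of times per step.

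### 2.3 Limitation of the Existing Analysis

**Unsampled embeddings.** Lemmas 1 and 2 of [3] unfold the full-neighborhood recursion, in which embeddings depend on the past only through $W_t$. Under (1), they also depend on the policies.

**Cyclic feedback.** Because policies are shared across layers, the policy of $v$ affects the rewards of its neighbors, and theirs affect the rewards of $v$. This feedback remains when the weights are constant.

Our lower bounds concern the embeddings (1). They do not contradict a guarantee for full-neighborhood embeddings.

## 3 Towards a Game Between Samplers

### 3.1 Encoding Games in the Reward

A *threshold game* is played on a graph with degrees between $1$ and $K$. Each player $v$ has a set $I(v)$ of input neighbors, a sign $g_v\in\{\pm1\}$ and an offset $|\theta_v|\le K$. It chooses $y_v\in[-1,1]$ and receives $y_v\Gamma_v(y)$, where

$$\Gamma_v(y)=g_v\Big(\theta_v+\sum_{w\in I(v)}y_w\Big).$$

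The game has *width $d$* if each player can be given a standard basis vector $e_v\in\mathbb R^d$ and a vector $\phi_v\in\{0,1\}^d$ such that $\langle e_v,\phi_w\rangle=\mathbf 1\{w\in I(v)\}$ for all adjacent $v,w$.

**Lemma 1 (Encoding).** *Given a threshold game of width $d$, attach $2k+1$ leaves to each player and call $k$ of them its on-leaves. There are edge weights and features, bounded in terms of $K,d,k$, and a two-layer ReLU network of width $d$ with zero gradients, such that the following holds.*

*Let $y_v$ and $y'_v$ be $2/k$ times the number of on-leaves in $S_v^{(0)}$ and $S_v^{(1)}$ respectively, minus one. For every joint distribution of the draws and every player $v$,*

$$\max_A\mathbb E[\ell(A)]\ \ge\ \frac{2k}{D_v}\Big(|\mathbb E\Gamma_v(y)|-\mathbb E[y'_v\Gamma_v(y)]-\frac1{50}\Big).$$

It remains to find a game in which the right side stays large. A long path of players who copy one another does not suffice, since cutting the path at rare random places gives each player small expected regret. We also have to exclude mixed strategies and correlations between neighbors.

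### 3.2 Building a Game from Recursive Majority

Let $M=2^{64}$; we make no attempt to optimize constants. A *label* is a uniformly random pair

$$(g,\vartheta)\in\{\pm1\}\times\{-1+(2i-1)/M:1\le i\le M\}.$$

A *type* $\omega$ consists of a uniform level $j\in\mathbb Z_3$ and an independent label at every finite word over $\{1,2,3\}$. Its root label is the label of the empty word. Let $\pi$ be the law of a type. For $c\in\{1,2,3\}$, the shift $\tau_c$ adds one to the level and keeps the subtree of words beginning with $c$. It preserves $\pi$.

Let $\mathbb T$ be the directed tree in which every vertex has $M$ outgoing and $M$ incoming edges of each color $c\in\{1,2,3\}$. Give one vertex a type drawn from $\pi$, and proceed outward:

- When crossing a $c$-edge $v\to w$ forward, set $\omega_w=\tau_c\omega_v$.
- When crossing it backward, draw $\omega_v$ afresh from $\pi$ conditioned on $\tau_c\omega_v=\omega_w$.

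These transitions are the two conditional laws of the pair $(\omega,\tau_c\omega)$, so the resulting law does not depend on the starting vertex. It is therefore invariant under all automorphisms that preserve directions and colors.

A vertex with root label $(g,\vartheta)$ becomes a player with sign $g$ and offset $M\vartheta$. Its inputs are its $3M$ out-neighbors. At level $j$, take $e_v$ and $\phi_v$ to be the basis vectors indexed by $j$ and $j-1$. This gives a threshold game of width three with $K=6M$.

We first consider strategies that depend only on the player's type.

**Lemma 2 (No Measurable Equilibrium).** *Let $f$ be a measurable function from types to $[-1,1]$. Put $G(\omega)=g\big(\vartheta+\sum_cf(\tau_c\omega)\big)$, where $(g,\vartheta)$ is the root label. Then $\mathbb E\big[|G|-fG\big]\ge2^{-27}$.*

### 3.3 Accounting for Communication

A local sampler can use more than its type. It can inspect the players that read it and correlate its choice with theirs. The next lemma shows that averaging over $M$ inputs almost erases this advantage.

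A *local rule* is a measurable, automorphism-invariant function $y_v\in[-1,1]$ of the levels, root labels and independent seeds within a fixed distance of $v$ in $\mathbb T$.

**Lemma 3 (Averaging).** *Let $y$ be a local rule and $f(\omega)=\mathbb E[y_v\mid\omega_v=\omega]$. Let $Y_c$ be the average of $y$ over the color-$c$ inputs of $v$. Then*

$$\mathbb E\big(Y_c-f(\tau_c\omega_v)\big)^2\le4/M.$$

The bound does not depend on the radius of the rule. Together with Lemma 2, it gives the following.

**Lemma 4 (Equilibrium Gap).** *Let $\mathcal I$ denote all the types. If local rules $y,y'$ satisfy $\mathbb E[y_v\mid\mathcal I]=\mathbb E[y'_v\mid\mathcal I]$, then*

$$\mathbb E\,\big|\mathbb E[\Gamma_v(y)\mid\mathcal I]\big|-\mathbb E[y'_v\Gamma_v(y)]\ \ge\ 2^{-28}M.$$

## 4 Main Result: Linear Regret and the Value of a Public Coin

**Theorem 5 (Linear Regret).** *Fix $k\ge1$, and let $D_0=6M+2k+1$ and $c_0=2^{-33}$. For every $T$, every $\rho$ and every $\rho$-local sampler:*

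1. *There is a tree with at most $D_0^{\rho+2}$ nodes on which some node has $\mathcal R_v(T)\ge c_0T$.*
2. *There is a finite graph on which the average of $\mathcal R_v(T)$ over non-leaf nodes is at least $c_0T$.*
3. *If the sampler is given a public coin, both statements hold for $\mathcal R_v^+$.*

*All instances have degree at most $D_0$, and their edge weights and features are bounded in terms of $k$ alone. The network is a two-layer ReLU network of width three with $C_\sigma=C_\theta=1$ and zero gradients.*

Every constant in the assumptions of [3] is thus fixed while $T$ grows. Rewards are bounded, so the order $T$ is optimal.

The exponential size in part 1 is necessary for a theorem covering all local samplers. The random-shift decomposition of [4] cuts each edge with probability at most $\varepsilon$. Except with probability $\varepsilon$, its clusters are found and inspected within radius $O(\varepsilon^{-1}\log(n/\varepsilon))$. Let each cluster play a mixed Nash equilibrium for the rewards (2), computed as if outside nodes sampled uniformly. A node with no cut edge then has zero conditional regret. Hence, at bounded degree, the radius needed for a small constant regret per step is $\Theta(\log n)$.

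For conditional regret, a computational obstacle persists over polynomially long horizons and at small degree.

**Theorem 6 (Centralized Samplers).** *Fix $k$. Suppose a sampler sees the whole instance and outputs its policies in time $\mathrm{poly}(n,t)$. Suppose also that, for some polynomial $T=T(n)$, it guarantees $\sum_v\mathcal R_v^+(T)\le T/1000$ on instances with degree at most $2k+5$, width $13$, zero gradients, and edge weights and features bounded by a suitable constant. Then every problem in PPAD has a randomized polynomial-time algorithm.*

In particular, this consequence follows from any bound $\mathcal R_v^+(T)\le\mathrm{poly}(n)\,T^{1-\delta}$ with $\delta>0$.

Finally, we show that a public coin suffices for the regret of [3]. As in the analysis there, each node observes the rewards (2) of its sampled neighbors at every step. We evaluate these rewards with a stored copy of the weights.

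We use the semi-bandit learner of Audibert, Bubeck and Lugosi [5]. When it chooses $k$ of $D$ arms for $\Delta$ steps, with adaptively chosen losses in $[0,1]$, its expected regret against each fixed $k$-set is at most $2\sqrt{2kD\Delta}$.

**Algorithm 1 (Shift and Replay).** Sample uniformly until the first run begins. For $j=0,1,\dots$:

1. At step $t_j=2j\Delta+1$, store $\widetilde W_j=W_{t_j}$. Then draw a public $U_j$ uniformly from $\{0,\dots,\Delta-1\}$.
2. At step $t_j+U_j$, restart every node's learner. Run the learners for $\Delta$ steps with rewards evaluated at $\widetilde W_j$, and record their policies.
3. Replay these $\Delta$ policy profiles cyclically, with fresh draws, until step $t_{j+1}+U_{j+1}$.

**Theorem 7 (Public Coin).** *Let $T\ge3$, $\bar D\ge k$ and $\Delta=\lceil(\bar D/k)^{1/3}(T/\ln T)^{2/3}\rceil$. Put $X=C_\sigma\bar A^2\bar D\max_i\|x_i\|$. On every graph and at every node, Algorithm 1 satisfies*

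$$\mathcal R_v(T)=O\Big(X^2C_\theta(C_\theta+C_g)\,(k^2\bar D)^{1/3}\,(T\sqrt{\ln T})^{2/3}\Big).$$

**Table 1.** Worst-case regret with sampled embeddings.

| Sampler | Regret $\mathcal R_v$ of [3] | Conditional regret $\mathcal R_v^+$ |
|---|---|---|
| Local, private seeds | $\Theta(T)$ | $\Theta(T)$ |
| Local, public coin | $\tilde O(T^{2/3})$ | $\Theta(T)$ |
| Centralized, polynomial time | $\tilde O(T^{2/3})$ | $\mathrm{poly}(n)T^{1-\delta}$ is PPAD-hard |

## 5 Related Work

Bandit sampling for GNNs was developed in [2, 3] and extended to layer-wise sampling in [6]. The lower bound invoked in [3] is $\Omega(V_T^{1/3}T^{2/3})$ for a variation budget $V_T$ [7]. Krishnamurthy and Gopalan [8] prove its analogue for bounded per-step drift. Those bounds come from external changes in the rewards, of which our instances have none.

Anagnostides et al. [9] observed that sublinear dynamic regret in general games is PPAD-hard. Theorem 6 carries their observation to neighbor sampling through the Pure-Circuit problem [10]. Such arguments do not apply to $\mathcal R_v$, which asks only for coarse correlated equilibria. Theorem 7 builds on the standard fact that a random iterate of no-regret play gives an approximate equilibrium of that kind.

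Hirvonen et al. [11] prove locality lower bounds for pure equilibria of graphical games. Lemma 4, with $y'=y$, gives such a bound for approximate coarse correlated equilibria, even on average over players. We know of no earlier bound of this kind.

The closest precedent for our construction is the Bayesian game of Simon and Tomkowicz [12], which uses semigroup shifts to exclude measurable approximate equilibria. Lemma 2 is a version of their phenomenon for threshold payoffs, based on the noise sensitivity of recursive majority [13]. Lemma 3 adapts the spectral bound for factors of i.i.d. on trees [14]. Combining the two is what yields finite bounded-degree games that resist two-way communication and correlated play.

## 6 Conclusion

With sampled embeddings and one policy per node, biased neighbor sampling is a game between nodes. No local sampler with private randomness has a sublinear regret bound independent of the graph size, while a public coin recovers the rate of [3]. Our lower bounds use the sharing of policies across layers, and Theorem 5 needs a very large constant degree. Whether it holds at small degree remains open.

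## Appendix A: The Proof of the Encoding

**Proof of Lemma 1.** Put $\Lambda=10(K+d)$, $\bar D=K+2k+1$ and $a_0=1/(10\bar D)$. Give player $v$ the feature $e_v$, and give edges between players weight $a_0$. Let

$$B_v=(D_v-2k)\Lambda+\theta_v-|I(v)|\ \ge\ 2\Lambda-2K.$$

The leaves of $v$ are as follows.

| Leaves | Edge weight | Feature |
|---|---|---|
| $k$ on-leaves | $\sqrt{\Lambda+g_v}$ | $2\phi_v/(a_0D_v\sqrt{\Lambda+g_v})$ |
| $k$ off-leaves | $\sqrt{\Lambda-g_v}$ | $0$ |
| one anchor | $\sqrt{B_v}$ | $0$ |

Take $W^{(0)}=I$, $W^{(1)}=0$ and squared loss with zero targets. The output is zero for every draw, so all gradients vanish. Features are nonnegative, so the first ReLU acts as the identity.

Fix a player $v$. Each of its leaves must sample $v$, which gives

$$z_{\rm on}=(\Lambda+g_v)e_v,\qquad z_{\rm off}=(\Lambda-g_v)e_v,\qquad z_{\rm anchor}=B_ve_v.$$

For an adjacent player $w$, equation (1) gives $z_w=(1+y_w)\phi_w+\zeta_w$. Here $\zeta_w$ comes from the players sampled by $w$, and $\|\zeta_w\|\le a_0^2\bar D$. Thus $\|z_w\|\le2d+1$ and $\bar z=\Lambda e_v+u$, where

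$$u=\frac1{D_v}\Big((\theta_v-|I(v)|)e_v+\sum_wz_w\Big),\qquad\|u\|\le K+2d+1.$$

An off-leaf is within distance $K+2d+2$ of $\bar z$. The anchor is at distance at least $7K+8d-1$, and every adjacent player is at distance at least $9K+6d-2$. By (2), every neighbor other than an on-leaf therefore has reward at most $r_{\rm off}$. Moreover,

$$\delta:=r_{\rm on}-r_{\rm off}=4g_v\langle e_v,u\rangle=\frac4{D_v}\big(\Gamma_v(y)+\xi\big),\qquad|\xi|\le a_0^2\bar D^2=\frac1{100}.$$

The sampler earns at most $kr_{\rm off}+k(1+y'_v)\delta/2$. Comparing with the better of the set of on-leaves and the set of off-leaves gives

$$\max_A\mathbb E[\ell(A)]\ge\frac k2\big(|\mathbb E\delta|-\mathbb E[y'_v\delta]\big).$$

Substituting the expression for $\delta$ proves the lemma. ∎

## Appendix B: The Proof of the Equilibrium Gap

**Proof of Lemma 2.** Write $f_c=f\circ\tau_c$ and define

$$b=g\operatorname{sgn}(\vartheta+f_1+f_2+f_3),\qquad b_c=b\circ\tau_c,$$

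with $\operatorname{sgn}0=1$. Then $|G|-fG=|G|\,|b-f|$. Suppose the lemma fails. Writing $\mathbb E_j$ for expectation given level $j$, we get $\mathbb E_j|G||b-f|\le2^{-25}$ for every $j$.

*Step 1: $b$ nearly obeys recursive majority.* Given $j$, the variables $g,\vartheta,\tau_1\omega,\tau_2\omega,\tau_3\omega$ are independent. An interval of length $s$ contains $\vartheta$ with probability at most $s/2+1/M$. Splitting according to whether $|G|\ge2^{-13}$ gives

$$\mathbb E_j|b-f|\le2^{-12}+2(2^{-13}+1/M)=2^{-11}+2/M.$$

Since $|\vartheta|<1$, we have $\operatorname{Maj}(b_1,b_2,b_3)=\operatorname{sgn}(\vartheta+\sum_cb_c)$. This differs from $\operatorname{sgn}(\vartheta+\sum_cf_c)$ only if $-\vartheta$ lies between the two sums. Hence

$$\mathbb P_j\big(b\ne g\operatorname{Maj}(b_1,b_2,b_3)\big)\le\tfrac32(2^{-11}+2/M)+1/M\le2^{-10}.$$

At each level, the $L^2$ distance between $b$ and $g\operatorname{Maj}(b_1,b_2,b_3)$ is therefore at most $1/16$.

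*Step 2: no measurable function can do so.* Let $\mathcal F_m$ be generated by the labels at words of length less than $m$, and put

$$u_m=\max_j\big\|\mathbb E_j[b\mid\mathcal F_m]\big\|_2.$$

The independent sign $g$ gives $\mathbb E_jb=0$, so $u_0=0$. Since $|b|=1$, martingale convergence gives $u_m\to1$.

Let $\beta_c=\mathbb E_j[b_c\mid\mathcal F_{m+1}]$. These three variables are independent and centered, and each has $L^2$ norm at most $u_m$. The multilinear formula for majority gives

$$\mathbb E_j[g\operatorname{Maj}(b_1,b_2,b_3)\mid\mathcal F_{m+1}]=\tfrac g2(\beta_1+\beta_2+\beta_3-\beta_1\beta_2\beta_3).$$

The four terms are orthogonal, so Step 1 yields

$$u_{m+1}\le\tfrac1{16}+\tfrac12\sqrt{3u_m^2+u_m^6}.$$

If $u_m\le1/2$, the right side is at most $1/16+7/16=1/2$. Thus $u_m\le1/2$ for all $m$, a contradiction. ∎

**Proof of Lemma 3.** Fix a color $c$, and let $\rho$ be the radius of $y$. Work in the Hilbert space of square-integrable invariant functions of the rooted tree with its types and seeds. Let $P$ average over outgoing $c$-edges. The automorphisms are transitive on $c$-edges, and in-degree equals out-degree, so $P^*$ averages over incoming $c$-edges.

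Put $F_w=y_w-f(\omega_w)$. Then $\|F\|\le1$, and the quantity to bound is $\|PF\|^2$. We may assume $F\neq0$.

Starting from $w$, alternately follow $c$-edges backward and forward. The reachable vertices form an $M$-regular subtree $\mathbb B$. All its vertices at even distance from $w$ have type $\omega_w$. Given $\omega_w$, its other vertices have independent types, and the branches attached to distinct vertices of $\mathbb B$ are independent.

Let $w'\in\mathbb B$ be at even distance greater than $2\rho$ from $w$. Then $F_w$ and $F_{w'}$ depend on disjoint collections of these vertices and branches. Given $\omega_w=\omega_{w'}$, they are independent and centered. Thus $\mathbb E[F_wF_{w'}]=0$.

The operator $(P^*P)^m$ averages over $2m$ steps of simple random walk on $\mathbb B$. To finish within distance $2\rho$, the walk must take at least $m-\rho$ steps toward $w$. Each such step has conditional probability at most $1/M$. For $m>\rho$, a union bound gives

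$$\langle F,(P^*P)^mF\rangle\le4^mM^{\rho-m}\|F\|^2.$$

Since $P^*P$ is positive semidefinite, Jensen's inequality for its spectral measure gives

$$\big(\|PF\|^2/\|F\|^2\big)^m\le4^mM^{\rho-m}.$$

Take $m$-th roots and let $m\to\infty$. ∎

**Proof of Lemma 4.** Define $f$ as in Lemma 3 and $G=G(\omega_v)$ as in Lemma 2. Lemma 3 gives $\mathbb E|\Gamma_v(y)/M-G|\le6/\sqrt M$. Since $G$ is a function of $\omega_v$, the hypothesis gives $\mathbb E[y'_vG]=\mathbb E[y_vG]=\mathbb E[fG]$. The left side of the claim is therefore at least

$$M\big(\mathbb E[|G|-fG]-12/\sqrt M\big)\ge M(2^{-27}-12\cdot2^{-32})\ge2^{-28}M.\qquad∎$$

## Appendix C: The Linear Regret of Local Samplers

**Proof of Theorem 5.** Apply Lemma 1 to the random game on $\mathbb T$, and bundle the seeds of each player's leaves with its own seed. The network weights are constant, so at each step the sampler defines local rules $y,y'$. They have the same mean given $\mathcal I$, because both layers draw from the same policy.

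Since $D_0\le9kM$, Lemmas 1 and 4 give

$$\mathbb E_{\mathcal I}\,\mathcal R_v(T)\ge\frac{2k}{D_0}\Big(2^{-28}M-\frac1{50}\Big)T\ge2^{-32}T.\tag{3}$$

*Part 1.* The regret of $v$ is determined by its ball of radius $\rho+1$. Choose a realization whose regret is at least the mean in (3), and keep only this ball.

*Part 2.* Put $q=\rho+2$. Let $\Omega_q$ be the finite set of types truncated to words of length at most $q$. Both $\tau_c$ and truncation map $\Omega_q$ onto $\Omega_{q-1}$, with all fibers of the same size.

Take $N$ players of each truncated type. For every color $c$ and every $\eta\in\Omega_{q-1}$, join the players whose $c$-shift is $\eta$ to those whose truncation is $\eta$ by $M$ independent uniform perfect matchings, directed toward the latter. Merge parallel edges, define the game from levels and root labels as before, and apply Lemma 1.

Explore the radius-$q$ ball of a uniformly random player. With probability $1-o(1)$ as $N\to\infty$, no vertex is met twice. Up to total variation $o(1)$, each new vertex has a uniform type in the appropriate fiber.

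At distance $i$ from the start, retain only the type truncated to depth $q-i$. These restricted types have the same transitions as on $\mathbb T$: a forward step applies $\tau_c$, and a backward step copies one subtree and draws the other labels afresh. Hence the labeled ball converges in total variation to that of $\mathbb T$.

The quantity $\mathcal R_v(T)/T$ is a bounded function of this ball. By (3), its expected average over players exceeds $2^{-33}$ for large $N$. Some realization attains this value, and the players are exactly the non-leaf nodes.

*Part 3.* Fixing the public string gives a local sampler with private seeds. We may include the whole string in $\mathcal H_t$, because $\mathbb E[\ell_t(A)\mid\mathcal H_t]$ depends only on the current policies and weights. By Jensen's inequality, $\mathcal R_v^+$ is at least the average of $\mathcal R_v$ over fixed strings. The instance distributions above depend only on $k$ and $\rho$, so we can average over the string before choosing an instance. ∎

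## Appendix D: The Hardness for Centralized Samplers

**Proof of Theorem 6.** We use the following PPAD-complete problem [10]. Assign values in $\{0,1,\bot\}$ to variables, each of which is the output of exactly one gate. Each gate involves three distinct variables and is of one of two kinds:

- A NOR gate has two inputs. Its output must be $1$ if both are $0$, and $0$ if either is $1$.
- A PURIFY gate has one input and two outputs. At least one output must be Boolean. If the input is Boolean, both outputs must equal it.

By copying variables through trees of PURIFY gates, we may assume that each variable feeds at most one gate.

Make each variable a player. The output of a NOR gate with inputs $u,w$ gets $\Gamma=-(1+y_u+y_w)$. The two outputs of a PURIFY gate with input $u$ get $\Gamma=y_u\pm1/2$. Degrees are at most four.

Each player shares a neighbor with at most twelve others. We can therefore assign basis vectors $e_v\in\mathbb R^{13}$ so that players with a common neighbor receive different vectors. Setting $\phi_w=\sum_{v:\,w\in I(v)}e_v$ gives width $13$. Apply Lemma 1, and round edge weights and features to a fixed rational precision that changes each $\ell(A)$ by at most $1/400$.

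Conditional one-step regrets are nonnegative, since $S_v^{(1)}$ is independent of the rewards given $\mathcal H_t$. By Markov's inequality, at a uniformly random step they are all at most $1/400$ with probability at least $0.6$.

At such a step, let $m_v=\mathbb E[y_v\mid\mathcal H_t]$, which can be read from the policy. Lemma 1, conditional independence and $D_v\le7k$ give

$$|\Gamma_v(m)|-m_v\Gamma_v(m)\le\frac1{50}+\frac72\cdot\frac1{200}<0.04.$$

Thus $|\Gamma_v(m)|\ge0.4$ forces $m_v$ to lie within $0.1$ of the sign of $\Gamma_v(m)$. Decode $m_v\ge0.9$ as $1$, $m_v\le-0.9$ as $0$, and all other values as $\bot$.

At a NOR gate, two zero inputs give $\Gamma\ge0.8$, and an input equal to one gives $\Gamma\le-0.9$. At a PURIFY gate, one output always has $|\Gamma|\ge0.5$, and a Boolean input gives both outputs the correct sign with $|\Gamma|\ge0.4$. All gates are satisfied. ∎

## Appendix E: The Regret with a Public Coin

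**Proof of Theorem 7.** For any fixed draws, (1) gives $\|z_i\|\le XC_\theta$, and replacing $W_t$ by $W_{t+1}$ moves $z_i$ by at most $XC_g/t$. Hence $|r_i|\le C_r:=3X^2C_\theta^2$, and this replacement changes $r_i$ by at most $C_w/t$, where $C_w=6X^2C_\theta C_g$.

Fix a node $v$ and a set $A$. Let $\psi_{j,m}$ be the expectation of $\ell(A)$ under the $m$-th policy profile of run $j$, evaluated at $\widetilde W_j$.

Within a run, the rewards of $v$ are independent of $S_v^{(1)}$ given the past, so the other nodes act as an adaptive adversary. The learner's guarantee also holds for prefixes, since an adversary may set all later losses to zero. Therefore

$$\sum_{m=0}^s\psi_{j,m}\le B:=4C_r\sqrt{2k\bar D\Delta}\qquad(0\le s<\Delta).$$

Index the private randomness of run $j$ by position within the run. Its policy profiles are then functions of $\widetilde W_j$ and fresh randomness. Together with $\widetilde W_j$, they are independent of $(U_j,U_{j+1})$.

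Let $t=t_j+s$ with $j\ge2$ and $0\le s<2\Delta$. First evaluate rewards at the stored weights of the active run.

If $s\ge\Delta-1$, the active profile has a uniform index in run $j$, so the expectation of $\ell(A)$ is at most $B/\Delta$.

If $s<\Delta-1$, each index $0,\dots,s$ of run $j$ is active with probability $1/\Delta$. Otherwise a uniform index of run $j-1$ is active. The expectation is then

$$\frac1\Delta\sum_{m=0}^s\psi_{j,m}+\frac{\mathbb P(U_j>s)}\Delta\sum_{m=0}^{\Delta-1}\psi_{j-1,m}\le\frac{2B}\Delta.$$

The stored weights are at most $4\Delta$ steps old and date from a step no earlier than $t/3$. Replacing them by $W_t$ changes each reward by at most $12C_w\Delta/t$. Consequently,

$$\max_A\mathbb E[\ell_t(A)]\le\frac{2B}\Delta+\frac{24kC_w\Delta}t.$$

The first $4\Delta$ steps cost at most $2kC_r$ each. Summing over $t$,

$$\mathcal R_v(T)\le8kC_r\Delta+24kC_w\Delta\ln T+8C_rT\sqrt{2k\bar D/\Delta}.$$

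The stated choice of $\Delta$ gives the theorem. ∎
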